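\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\peel}{\textsc{peel}}
\newcommand{\brassens}{\textsc{brassens}}

\begin{document}
\title{A Sharp Threshold for Sparse Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Threshold for Sparse Separable NMF}
\institute{}
\maketitle

\begin{abstract}
In sparse separable nonnegative matrix factorization (SSNMF), each data point
mixes at most $k$ sources, and each source occurs among the data points. The
model is designed for underdetermined problems, where a source may lie inside
the convex hull of the others. We determine exactly how many bands $m$ make it
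tractable. For every fixed $k\ge 2$ and any number of sources in general
position, the sources are identifiable and computable in polynomial time if
$m\ge k^2-k+2$, whatever the mixing coefficients. For every $m$ with
$k<m\le k^2-k+1$, identifiability fails and the problem is NP-hard.
Our algorithm is robust to noise. Its error is optimal up to an absolute
constant, and it does not depend on the number of data points. A convex variant
has the same guarantee, under a stronger condition on the sources, at a cost that
is polynomial even when $k$ grows. Finally, we show that $2k$ bands are necessary
and sufficient for uniqueness when a null set of source matrices may be excluded.

\keywords{Nonnegative Matrix Factorization \and Sparsity \and Separability \and
Computational Complexity \and Robustness to Noise.}
\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) writes a data matrix
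$M\in\R_+^{m\times n}$ as a product $WH$, with $W\in\R_+^{m\times r}$ and
$H\in\R_+^{r\times n}$. In spectral unmixing, the $n$ columns of $M$ are pixels
measured in $m$ bands, the columns $w_1,\dots,w_r$ of $W$ are the signatures of
the materials, and $H$ holds their abundances. NMF is
NP-hard~\cite{vavasis}. It becomes tractable under \emph{separability}, that is,
when the columns of $W$ occur among those of $M$~\cite{arora}. This result is
useful because it needs nothing else from $H$. If each $w_i$ is far from the
convex hull of the others, then $W$ can be recovered for all abundances, even in
the presence of noise.

With few bands and many materials, some $w_i$ may lie \emph{inside} the convex
hull of the others. This paper establishes when such a guarantee survives in
that case.

\subsection{Sparse Separability}

We write $\Delta^m=\{x\in\R^m_+ \mid \sum_t x_t=1\}$ for the unit simplex, $e_i$
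for the unit vectors, $\|x\|$ for the Euclidean norm, and $\|x\|_0$ for the
number of nonzero entries. As usual, zero columns of $M$ are removed and the
others are scaled to lie in $\Delta^m$. A column that is a nonnegative
combination of other columns is then a convex combination of them. An integer
$k\ge2$ is given throughout.

\begin{definition}
A \emph{dictionary} of $M$ is a matrix $W$ made of distinct columns of $M$ such
that every column of $M$ is a convex combination of at most $k$ columns of $W$.
Its columns are called \emph{atoms}, and their order is ignored. An atom is an
\emph{interior vertex} if it lies in the convex hull of the other atoms.
\end{definition}

Nadisic, Vandaele, Cohen and Gillis~\cite{ssnmf} introduced \emph{sparse
separable NMF} (SSNMF), the problem of finding a dictionary with at most $r$
atoms. They showed that it is NP-hard for every fixed $k\ge2$. They also gave an
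algorithm, \brassens{}, and analyzed it using two conditions:
\begin{itemize}
\item[(A1)] no atom is a nonnegative combination of $k$ other \emph{atoms};
\item[(A2)] no atom is a nonnegative combination of $k$ other \emph{data points}.
\end{itemize}
Without noise, \brassens{} recovers $W$ under (A2), or under (A1) when $H$ is
random and $k$ is below the rank of $M$. In the worst case it solves
$\mathcal O(n^{k+2})$ least squares problems.

\subsection{Limitations of the Known Guarantees}

Condition (A2) involves $H$, and it is fragile. Take $k=2$, and let the atoms be
the four vertices of $\Delta^4$ and its center. Then (A2) fails if the data
contain the midpoints of two opposite edges. If data points are drawn uniformly
on these edges, (A2) holds, but by a margin that tends to zero as $n$ grows. It
therefore cannot support a noise bound that is independent of $n$. The analysis
of noise is left open in~\cite{ssnmf}.

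One would like a condition on $W$ alone. The discussion
in~\cite[Section~4.2]{ssnmf} concludes that, for fixed $k$, hard instances have
to violate (A1). We will see that this is not so, although it does not affect
the theorems of that paper. The right condition involves
\[
  s=k^2-k+1
\]
other atoms instead of $k$. We keep the notation $s$ for this number.

\subsection{Contributions and Outline}

\begin{itemize}
\item In Section~\ref{sec:threshold}, we classify the complexity of SSNMF with
atoms in general position, for all $m$ and $k$. It is NP-hard for $k<m\le s$ and
polynomial otherwise. For $m>s$, all interior vertices are recovered.

\item In Section~\ref{sec:algo}, we present the algorithm, \peel{}, in a sparse
variant and a convex variant.

\item In Section~\ref{sec:analysis}, we prove that both variants are robust to
noise, with an optimal error and for every $H$. The convex variant solves at most
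$2n^2$ convex programs, whatever $k$ is. Under a simple entrywise condition on
$W$, we reduce the noiseless cost to $\mathcal O(mnr\log n)$.

\item In Section~\ref{sec:generic}, we show that the threshold for uniqueness
drops to $m=2k$ if we only ask for it to hold for almost every $W$.
\end{itemize}

\section{The Threshold for Sparse Separable NMF}\label{sec:threshold}

\subsection{Problem Statement and Complexity}

\begin{definition}
The \emph{depth} $d(W)$ is the smallest $d$ such that some column of $W$ is a
convex combination of $d$ other columns. It is infinite if there is no such
column. The matrix $W$ is in \emph{general position} if any $m$ or fewer of its
columns are linearly independent.
\end{definition}

Separable NMF deals with $d(W)=\infty$, and (A1) reads $d(W)>k$. General
position implies $d(W)\ge m$, and it puts no limit on the number of interior
vertices.

\begin{problem}[SSNMF in general position]\label{pb:gp}
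We are given an integer $r$ and a rational matrix $M$ with $m$ rows that has a
dictionary in general position with at most $r$ atoms. Find any dictionary of
$M$ with at most $r$ atoms.
\end{problem}

\begin{theorem}\label{th:main}
Fix $k\ge2$ and $m\ge2$, and let $s=k^2-k+1$.
\begin{itemize}
\item[(a)] If $m>s$, a matrix has at most one dictionary in general position,
and this dictionary can be computed in polynomial time. More generally, the same
holds for dictionaries with $d(W)>s$, with $m$ part of the input.

\item[(b)] If $k<m\le s$, Problem~\ref{pb:gp} is NP-hard. Moreover, some
matrices have two different dictionaries that are both in general position and
both of minimum size.

\item[(c)] If $m\le k$, the vertices of $\conv(M)$ solve Problem~\ref{pb:gp},
so it can be solved in polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is proved in Section~\ref{sec:cost}, and part (b) in
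Appendix~\ref{sec:hard}. For (c), the vertices of $\conv(M)$ belong to every
dictionary and can be found by linear programming. By Carath\'eodory's theorem,
each column of $M$ is a convex combination of at most $m\le k$ of them. \qed
\end{proof}

Taking $m=s$ in (b) shows that the depth condition is exact as well: SSNMF is
polynomial for $d(W)\ge s+1$ and NP-hard for $d(W)\ge s$. Since $s>k$, it is
NP-hard under (A1). In the general position case of (a), $H$ is also unique,
because $m\ge s+1\ge2k$. Table~\ref{tab:bands} lists the first thresholds. For
$k=2$, the only hard case is $m=3$, which is the setting of the multispectral
experiment in~\cite{ssnmf}.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{7pt}
\caption{Numbers of bands given by Theorem~\ref{th:main}, for any number of
materials.}\label{tab:bands}
\begin{tabular}{l|c|c|c|c}
Materials per pixel, $k$ & 2 & 3 & 4 & 5\\ \hline
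NP-hard and not identifiable & 3 & 4--7 & 5--13 & 6--21\\
All atoms recovered in polynomial time & $\ge4$ & $\ge8$ & $\ge14$ & $\ge22$
\end{tabular}
\end{table}

\subsection{Related Work}

Besides~\cite{ssnmf}, the closest work is by Sun and Xin~\cite{sunxin}, whose
analysis covers $k=m-1$ with a single interior vertex. We know of no earlier
result for SSNMF that bounds the effect of noise, or that finds interior
vertices in time polynomial in $k$.

Several robust methods for separable NMF allow $W$ to be rank
deficient~\cite{arora,snpa,gillisluce}, but they all need the atoms to be
vertices of their hull. Arora et al.~\cite{arora} obtain an error
$\mathcal O(\eps/\alpha)$ for noise $\eps$ up to order $\alpha^2$, where $\alpha$
is the smallest $\ell_1$ distance from an atom to the hull of the others. Our
Theorem~\ref{th:robust} has the same form in the Euclidean norm, and it applies
when $\alpha=0$. Uniqueness theorems for dictionary
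learning~\cite{aharon,cohengillis,garfinkle} do not use separability, but they
need many well-spread data points on suitable subspaces.

From~\cite{arora} we take the principle of testing a column by trying to rebuild
it from distant columns. The use of a strongly convex function to order the
columns comes from the successive projection algorithms SPA and
SNPA~\cite{spa,snpa}. Other borrowed tools are credited where they appear.

\section{Proposed Algorithm: \peel{}}\label{sec:algo}

Suppose first that there is no noise. If an atom is a convex combination of $k$
other data points, then expanding each of them shows that $d(W)\le k^2$. Hence
$d(W)>k^2$ implies (A2). If one of the $k$ points is itself an atom, the
expansion has only $1+k(k-1)=s$ terms. Now, by strict convexity, a mixed data
point has a smaller norm than one of its atoms. If we visit the columns by
decreasing norm, that atom is already known when the mixed point is reached. It
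is then enough to look for combinations that involve a known atom.

Algorithm~\ref{alg:peel} applies this idea to a noisy matrix $X$ with columns
$x_1,\dots,x_n$. Its parameters are the noise level $\eps$ and a target accuracy
$\delta$. It does not need to know $r$.

\begin{algorithm}[t]
\caption{\peel}\label{alg:peel}
\DontPrintSemicolon
\KwIn{A matrix $X\in\R^{m\times n}$, the sparsity $k$, and $\eps,\delta\ge0$.}
\KwOut{A set $\J$ of column indices.}
Sort the columns so that $\|x_1\|\ge\dots\ge\|x_n\|$\;
$\J\gets\emptyset$\;
\For{$a=1,\dots,n$}{
  \If{$\|x_a-x_j\|>2\delta$ for all $j\in\J$, and $x_a$ has no witness}{
    $\J\gets\J\cup\{a\}$\;
  }
}
\end{algorithm}

It remains to define witnesses. Let $x$ be the current column and $\J$ the
current set. Put $\kappa_j=1$ for $j\in\J$ and $\kappa_j=k$ otherwise; this is
the number of atoms we allow for $x_j$. A \emph{witness} for $x$ is a vector
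$c\in\Delta^n$ such that
\begin{align}
  \|x-Xc\| &\le 2\eps+\delta\sum_{j\in\J}c_j, \label{eq:fit}\\
  \sum_j c_j\|x_j-x\| &> \delta-\eps, \label{eq:spread}
\end{align}
and that satisfies a third condition, which depends on the variant.

\paragraph{Sparse variant.} The third condition is
\begin{equation}\label{eq:sparse}
  \|c\|_0\le k \quad\text{and}\quad \sum_{j:\,c_j>0}\kappa_j\le s .
\end{equation}

\paragraph{Convex variant.} A convex combination of $s$ atoms gives weight at
least $1/s$ to one of them, and this weaker property can be tested without
enumerating supports. To do so, we need to estimate the share of $x_j$ that does
not come from $x$. Put $\tau_j=1$ for $j\in\J$, and otherwise
\begin{equation}\label{eq:tau}
  \tau_j=\min\Big\{\|u\|_1 \;\Big|\; u\in\R^n_+,\
  \Big\|x_j-x-\sum_b u_b(x_b-x)\Big\|\le2\eps\Big\}.
\end{equation}
Taking $u=e_j$ shows that $\tau_j\le1$. The third condition is
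\begin{equation}\label{eq:convex}
  s\,c_{j^*}\tau_{j^*}\ \ge\ \kappa_{j^*}\sum_j c_j\tau_j
  \quad\text{for some index } j^*.
\end{equation}
Note that \eqref{eq:sparse} implies \eqref{eq:convex}. Indeed, if
\eqref{eq:convex} failed for every $j^*$ in the support of $c$, summing would
give $s\sum_jc_j\tau_j<s\sum_jc_j\tau_j$.

\section{Analysis of \peel{}}\label{sec:analysis}

We first prove that \peel{} recovers the atoms, with or without noise, and then
bound its cost.

\subsection{Correctness and Robustness}

\begin{assumption}\label{as:model}
We have $x_j=Wh_j+\eta_j$ for all $j$, where $W$ has $r\ge2$ columns in
$\Delta^m$, $h_j\in\Delta^r$, $\|h_j\|_0\le k$ and $\|\eta_j\|\le\eps$. For each
$i$ there is an index $p(i)$ with $h_{p(i)}=e_i$.
\end{assumption}

The coefficients and the noise are otherwise arbitrary. In particular,
duplicates and near duplicates of the atoms are allowed. Each variant has its own
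measure of conditioning.

\begin{definition}
The \emph{margin} of $W$ is
\[
  \gamma=\min\big\{\|Wg-w_i\| \;\big|\; 1\le i\le r,\
  g\in\mathcal G\cap\Delta^r,\ g_i=0\big\},
\]
where $\mathcal G=\{g\ge0 \mid \|g\|_0\le s\}$ for the sparse variant, and
$\mathcal G=\{g\ge0 \mid \|g\|_1\le s\|g\|_\infty\}$ for the convex variant.
\end{definition}

The sparse margin is positive exactly when $d(W)>s$. The convex margin is
positive exactly when, in every convex representation of an atom by the others,
all weights are below $1/s$. Both are at least the smallest distance from an atom
to the hull of the others, and both satisfy $\gamma\le\|w_i-w_l\|\le2$ for
$i\ne l$.

\begin{theorem}\label{th:robust}
Let $X$ satisfy Assumption~\ref{as:model}, and let $\gamma>0$ be the margin of
$W$ for either variant. If
\[
  \frac{40\,\eps}{\gamma}\ \le\ \delta\ \le\ \frac{\gamma}{4},
\]
then that variant of \peel{} returns exactly $r$ indices, which can be labeled
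$j_1,\dots,j_r$ so that $\|x_{j_i}-w_i\|\le\delta$ for all $i$.
\end{theorem}

Thus any noise level $\eps\le\gamma^2/160$ gives an error of $40\eps/\gamma$.
The constants do not depend on $m$, $n$, $r$, $k$ or $H$. In the proof we use
that $\gamma\le2$ implies $\delta\le1/2$ and $\eps\le\delta/20$. We show that
the following invariant holds before each iteration.

\begin{itemize}
\item[(I)] There is an injective map $\pi:\J\to\{1,\dots,r\}$ with
$\|x_j-w_{\pi(j)}\|\le\delta$ for all $j\in\J$, and $\pi(\J)$ contains every $i$
such that $p(i)$ has been visited.
\end{itemize}

\begin{lemma}\label{lem:pure}
If \textup{(I)} holds and $i\notin\pi(\J)$, then $x=x_{p(i)}$ has no witness.
\end{lemma}

\begin{proof}
Suppose that $c$ is a witness. For $g\in\R^r_+$, let
$L(g)=\sum_l g_l(w_l-w_i)$, and let $\bar g$ be $g$ with its $i$th entry set to
zero. Then $L(\bar g)=L(g)$ and $\|L(g)\|\le2\|g\|_1$, and for every $j$,
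\begin{equation}\label{eq:diff}
  x_j-x=L(h_j)+\eta_j-\eta_{p(i)} .
\end{equation}
We construct vectors $g^j\ge0$, with $i$th entry zero, such that
\begin{equation}\label{eq:expand}
  \|x_j-x-L(g^j)\|\le4\eps+\delta\,\mathbf 1_{j\in\J}
  \qquad\text{and}\qquad g:=\sum_jc_jg^j\in\mathcal G .
\end{equation}

\emph{Sparse variant.} Take $g^j=e_{\pi(j)}$ for $j\in\J$, and $g^j=\bar h_j$
otherwise. The errors in \eqref{eq:expand} are at most $\delta+\eps$ and $2\eps$,
respectively. Since $\|g^j\|_0\le\kappa_j$, condition \eqref{eq:sparse} gives
$\|g\|_0\le s$.

\emph{Convex variant.} The vectors just defined satisfy $\|g^j\|_1\ge\tau_j$.
This is an equality for $j\in\J$. For $j\notin\J$, the vector
$u=\sum_{l\ne i}h_j(l)\,e_{p(l)}$ is feasible in \eqref{eq:tau}, because by
\eqref{eq:diff} its residual is $\eta_j-\sum_l h_j(l)\,\eta_{p(l)}$.

Keep these vectors for $j\in\J\cup\{j^*\}$. For every other $j$, redefine
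$g^j=\overline{Hu}$, where $u$ is optimal in \eqref{eq:tau}. Then
$\|g^j\|_1\le\tau_j$, and by \eqref{eq:diff} the error in \eqref{eq:expand} is at
most $2\eps+2\eps\|u\|_1\le4\eps$. Condition \eqref{eq:convex} now gives
\[
  \sum_{j\ne j^*}c_j\|g^j\|_1\le\sum_{j\ne j^*}c_j\tau_j
  \le\Big(\frac{s}{\kappa_{j^*}}-1\Big)c_{j^*}\tau_{j^*}
  \le\Big(\frac{s}{\kappa_{j^*}}-1\Big)c_{j^*}\|g^{j^*}\|_1 .
\]
As $g^{j^*}$ has at most $\kappa_{j^*}$ nonzero entries, we get
$\|g\|_1\le s\,c_{j^*}\|g^{j^*}\|_1/\kappa_{j^*}\le s\|g\|_\infty$. This proves
\eqref{eq:expand} for both variants.

Let $\sigma=\|g\|_1$, so that $\sigma\ge\sum_{j\in\J}c_j$. The definition of the
margin, together with \eqref{eq:fit} and \eqref{eq:expand}, gives
\[
  \gamma\sigma\le\|L(g)\|\le\|Xc-x\|+4\eps+\delta\sigma\le6\eps+2\delta\sigma .
\]
Since $\delta\le\gamma/4$, it follows that $\sigma\le12\eps/\gamma\le0.3\,\delta$.
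Using \eqref{eq:expand} again,
\[
  \sum_jc_j\|x_j-x\|\le(2+\delta)\sigma+4\eps\le0.75\,\delta+4\eps\le\delta-\eps .
\]
This contradicts \eqref{eq:spread}. \qed
\end{proof}

The error $\delta$ on the atoms found earlier enters this proof only through the
product $\delta\sigma$, which the margin absorbs. This is why errors do not
accumulate as the algorithm moves inwards.

\begin{lemma}\label{lem:mixed}
Suppose that \textup{(I)} holds, and that the current column $x$ satisfies
$\|x-w_l\|>\delta$ for all $l$ and $\|x-x_j\|>2\delta$ for all $j\in\J$. Then $x$
has a witness.
\end{lemma}

\begin{proof}
Let $y=Wh$ be the noiseless version of $x$, and let $\rho_l=\|w_l-y\|$, so that
$\rho_l>\delta-\eps$. If $w_i$ is an atom closest to $y$, then
$\rho_l\ge\gamma/2$ for $l\ne i$. From $\sum_lh_l(w_l-y)=0$ we get
$h_i\rho_i\le\sum_{l\ne i}h_l\rho_l$, where $h_l$ denotes here the $l$th entry of
$h$. Therefore
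\[
  \sum_lh_l\|w_l\|^2-\|y\|^2=\sum_lh_l\rho_l^2
  \ge\frac\gamma2\sum_{l\ne i}h_l\rho_l
  \ge\frac\gamma4\sum_lh_l\rho_l>\frac\gamma4(\delta-\eps)\ge4\eps .
\]
The points $w_l$ and $y$ have norm at most one, so some $l$ with $h_l>0$
satisfies $\|w_l\|-\|y\|>2\eps$. Then $\|x_{p(l)}\|>\|x\|$, so $p(l)$ has been
visited and $l\in\pi(\J)$.

For each $l$, let $j(l)=\pi^{-1}(l)$ if $l\in\pi(\J)$, and $j(l)=p(l)$ otherwise.
Put $c=\sum_lh_le_{j(l)}$. Its support has at most $k$ elements, one of which is
in $\J$. Hence \eqref{eq:sparse} holds, and so does \eqref{eq:convex}. The
distance $\|x_{j(l)}-w_l\|$ is at most $\delta$ in the first case and at most
$\eps$ in the second, which gives \eqref{eq:fit}. The distance $\|x_{j(l)}-x\|$
exceeds $2\delta$ in the first case and $\delta-\eps$ in the second, which gives
\eqref{eq:spread}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:robust}]
The invariant holds initially. Suppose that it holds when $x$ is visited. If $x$
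is selected, then by Lemma~\ref{lem:mixed} it is within $\delta$ of an atom
$w_l$. This atom is unique because $2\delta<\gamma$. Also $l\notin\pi(\J)$, since
otherwise $x$ would be within $2\delta$ of a selected column. So $\pi$ extends
injectively.

If $x=x_{p(i)}$ with $i\notin\pi(\J)$, then
$\|x-x_j\|\ge\gamma-\delta-\eps>2\delta$ for all $j\in\J$. By
Lemma~\ref{lem:pure}, $x$ is selected, and $\pi$ maps its index to $i$. Thus (I)
is preserved, and at the end $\pi$ is a bijection. \qed
\end{proof}

\begin{remark}[The error is optimal]
Let $0<\eps\le\gamma\le1$ and $t=\eps/(2\gamma)$. In the plane, take
$u=(-1,0)$, $v=(1,0)$, $w=(0,\gamma)$ and $w'=(1-t)w+tv$. The margins of
$[u,v,w]$ and of $[u,v,w']$ lie between $\gamma/2$ and $\gamma$. The data
$[u,v,w,w']$ fit the first dictionary exactly. They fit the second with noise at
most $\eps$, because $w$ is within $2t\gamma$ of the segment $[u,w']$. But $w$ is
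at distance at least $t$ from $u$, $v$ and $w'$. So every method has an error of
at least $\eps/(4\gamma)$ on one of the two dictionaries. A similarity maps this
example into $\Delta^3$, and changes only the constant.
\end{remark}

\subsection{Computational Cost}\label{sec:cost}

In the sparse variant, the support of a witness is contained in a set made of
$k-1$ arbitrary indices and at most one index of $\J$. For each such set, we
maximize the left-hand side of \eqref{eq:spread}, which is linear in $c$, subject
to \eqref{eq:fit}. In total, this is at most $(r+1)n^k$ second-order cone
programs in $k$ variables. In the convex variant, each column needs at most $n$
programs for the values $\tau_j$, and one program for each choice of $j^*$. In
total, this is at most $2n^2$ second-order cone programs in $n$ variables, for
every $k$. These counts treat each program as solved exactly.

When $\eps=\delta=0$, the constraints in \eqref{eq:fit} and \eqref{eq:tau} are
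linear equations. Condition \eqref{eq:spread} then says that $c$ puts positive
weight on the columns different from $x$. All subproblems are linear programs
with rational data, and can be solved exactly in polynomial time.

\begin{proof}[of Theorem~\ref{th:main}(a)]
Let $W$ be a dictionary of $M$ with $d(W)>s$. The case where all columns of $M$
are equal is trivial. Otherwise, Assumption~\ref{as:model} holds with $\eps=0$,
and the sparse margin is positive. By Theorem~\ref{th:robust}, the sparse variant
with $\eps=\delta=0$ returns $W$, in polynomial time for fixed $k$. The output
depends only on $M$, so there is only one such $W$. Finally, general position and
$m>s$ imply $d(W)>s$. \qed
\end{proof}

Once $W$ is known, $H$ is obtained by sparse nonnegative regression, which is
polynomial for fixed $k$. Our statements for growing $k$ concern only the
recovery of $W$.

For large images, even $n^2$ programs are too many. The following condition
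removes all optimization in the noiseless case.

\begin{assumption}\label{as:ratio}
For all $i\ne l$, there is a band $t$ with $W(t,l)>k^2\,W(t,i)$.
\end{assumption}

If $g_l\ge1/s$, then $Wg-w_i\ge w_l/s-w_i$ entrywise. Hence
Assumption~\ref{as:ratio} makes the convex margin positive. It is compatible with
very many interior vertices. For instance, let $k^2<q\le m$, and take as atoms
the $m$ unit vectors and the $\binom mq$ normalized indicator vectors of the sets
of $q$ bands. The assumption holds, and all the indicator vectors are interior
vertices.

\begin{theorem}\label{th:fast}
If $M$ has a dictionary $W$ that satisfies Assumption~\ref{as:ratio}, a
randomized algorithm finds $W$, without error, in an expected number of
$\mathcal O(mnr\log n)$ arithmetic operations. The constant does not depend on
$k$.
\end{theorem}

\begin{proof}
Remove duplicate columns by sorting. For columns $x\ne y$, let $\theta(x,y)$ be
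the smallest $\theta\ge0$ such that $y\ge(1-\theta)x$. The number $1-\theta(x,y)$
is the maximal mixture proportion used in~\cite{katz}. Say that $y$
\emph{discards} $x$ if
\[
  y\le\big(1+(k-1)\,\theta(x,y)\big)\,x .
\]
This can be tested in $\mathcal O(m)$ operations.

\emph{No atom is discarded.} Let $x=w_i$ and write $y=(1-t)w_i+tz$, where $t>0$
and $z$ is a convex combination of at most $k$ other atoms. Then
$\theta(x,y)\le t$. If $y$ discards $x$, it follows that $z\le kw_i$. Since
$z\ge w_l/k$ for some $l\ne i$, this contradicts Assumption~\ref{as:ratio}.

\emph{Every other column is discarded by an atom.} Let $x=\sum_l a_lw_l$ be a
convex combination with at most $k$ terms, all positive, and let
$\theta_l=\theta(x,w_l)$. If $i$ maximizes $a_l\theta_l$, then
\[
  a_i(w_i-x)=\sum_{l\ne i}a_l(x-w_l)\le\sum_{l\ne i}a_l\theta_l\,x
  \le(k-1)\,a_i\theta_i\,x .
\]
So $w_i$ discards $x$.

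To avoid testing all pairs, we use the learn-or-cover scheme of Gupta, Kehne and
Levin~\cite{gkl}, which is related to Clarkson's reweighting~\cite{clarkson}. Let
$B(x)$ consist of $x$ and the columns that discard it. This set always contains
an atom, and it equals $\{x\}$ exactly when $x$ is an atom. Give each column
weight one, and let $U$ be the set of all columns. Repeat the following round
while $U\ne\emptyset$.
\begin{enumerate}
\item Draw $x$ uniformly from $U$. Independently, draw $y$ among all columns with
probability proportional to its weight.
\item Output $y$ if $B(y)=\{y\}$, and remove from $U$ every $x'$ with
$y\in B(x')$.
\item Double the weights of the columns in $B(x)$.
\end{enumerate}
A round costs $\mathcal O(mn)$. Only atoms are output, and an atom leaves $U$ only
when it is output, so the result is correct.

Let $Z$ be the total weight, and let $\Phi=\ln Z+\sum_{j=1}^{|U|}1/j$. Given the
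past, let $\phi$ be the probability that $y\in B(x)$. In expectation, the first
term of $\Phi$ increases by at most $\phi$, and the second decreases by at least
$\phi$. Hence the expectation of $\Phi$ never exceeds $2\ln n+1$. Each round
doubles the weight of an atom, so $\Phi\ge(T/r)\ln2$ after $T$ rounds. The
expected number of rounds is therefore at most $r(2\ln n+1)/\ln2$. \qed
\end{proof}

\section{Generic Dictionaries}\label{sec:generic}

Theorem~\ref{th:main} concerns all dictionaries in general position. If we may
exclude a null set of matrices $W$, fewer bands are enough for uniqueness. This
remains true when $H$ is chosen with knowledge of $W$, and when competing
dictionaries need not be in general position.

\begin{theorem}\label{th:generic}
If $m\ge2k$, then for almost every $W\in(\Delta^m)^r$, no matrix that has $W$ as
a dictionary has another dictionary with at most $r$ atoms. If $k<m<2k$, this
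conclusion fails for every $W$ in general position that has an interior vertex.
\end{theorem}

\begin{proof}
Let $m\ge2k$, and let $W'\ne W$ be a dictionary of the same matrix with at most
$r$ atoms. Viewing both as sets, put $F=W\cap W'$, $A=W\setminus W'$ and
$B=W'\setminus W$. Then $A\ne\emptyset$ and $|B|\le|A|$. Each point of $A$ is a
convex combination of at most $k$ points of $F\cup B$, and each point of $B$ is a
convex combination of at most $k$ points of $F\cup A$.

Use the coefficients as the transition probabilities of a Markov chain absorbed
in $F$. By strict convexity, every point of $A\cup B$ has a transition to a point
of larger norm, so the chain reaches $F$. Hence $I-P$ is invertible, where $P$ is
the matrix of transitions within $A\cup B$. The points of $A\cup B$ are therefore
a smooth function of $F$ and of the coefficients, and so is $W$. The number of
free parameters is at most
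\[
  |F|(m-1)+2|A|(k-1)<r(m-1).
\]
There are finitely many patterns of supports, so all such $W$ lie in a null set.

Now let $k<m<2k$, and let $w$ be an interior vertex. By Carath\'eodory's theorem
and general position, $w$ is a convex combination of exactly $m$ other atoms,
with positive coefficients. Let $y$ be the normalized sum of $k$ of these terms.
By general position, $y$ is not an atom. The point $w$ is a convex combination of
$y$ and of $m-k\le k-1$ other atoms. So replacing $w$ by $y$ gives a second
dictionary of $[W,y]$. \qed
\end{proof}

For $r>m$, the matrices in the second statement form a set of positive measure.
So the threshold $2k$ is exact.

\section{Conclusion}

With $k^2-k+2$ bands, any number of sources in general position can be recovered
from $k$-sparse separable mixtures. The recovery is efficient for fixed $k$, is
stable under noise, and needs no further assumption on the abundances. With one
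band fewer, the problem is NP-hard and its solution need not be unique. Under a
stronger condition on the sources, convex programming finds the interior vertices
for all $k$.

We do not know whether almost every $W$ can be recovered in polynomial time, for
all $H$, in the range $2k\le m\le k^2-k+1$, which is nonempty for $k\ge3$. Our
hard instances do not decide this. We have also not shown that the admissible
noise level, of order $\gamma^2$, is optimal. The results are theoretical, and
the algorithms remain to be evaluated on real images.

\appendix

\section{Proof of Theorem~\ref{th:main}(b): NP-Hardness in General
Position}\label{sec:hard}

Fix $k\ge2$ and $m$ with $k<m\le s$. We reduce from the following NP-complete
problem~\cite[problem SP2]{gj}.

\begin{problem}[Exact cover by 3-sets]
Given subsets $C_1,\dots,C_t$ of $\{1,\dots,3q\}$, each of size three, do some
$q$ of them cover $\{1,\dots,3q\}$?
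\end{problem}

We first show how to turn a combinatorial system into a matrix whose dictionaries
we control. We then build a two-state gadget and assemble the reduction.

\subsection{From Rule Systems to Matrices}

A \emph{rule system} consists of a finite set $V$ of points and a set $F$ of
rules. A rule $f$ is a set of $k$ points, one of which is its \emph{head} $v_f$.
The other $k-1$ form its \emph{tail} $T_f$. The \emph{incidence graph} joins each
rule to its points. We only use systems whose incidence graph has no cycle of
length eight or less. In such a graph, different non-backtracking walks of length
at most four from a common start have different ends.

Given $U\subseteq V$, call a rule \emph{active} if its tail is contained in $U$.
We say that $U$ is \emph{generating} if every point outside $U$ is the head of an
active rule. We say that $U$ is \emph{exact} if, in addition,
\begin{itemize}
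\item the heads of the active rules are distinct and lie outside $U$, and
\item the tails of the other rules are disjoint from $U$.
\end{itemize}

We attach a vector of $\mathbb Z^V$ to each element of $V\cup F$. For a point
$v$, let $u_v$ be the corresponding unit vector. For a rule $f$, define $u_f$ by
\begin{equation}\label{eq:rule}
  k\,u_{v_f}-u_f-\sum_{v\in T_f}u_v=0 .
\end{equation}
The entries of each of these vectors sum to one. The next lemma bounds the size
of their linear dependences by counting along a tree, in the manner of Tanner's
bound on the distance of a code~\cite{tanner}.

\begin{lemma}\label{lem:dep}
Let $S\subseteq V\cup F$ be the support of a nontrivial linear dependence between
the vectors $u_a$.
\begin{itemize}
\item[(i)] If $|S|\le k+1$, the dependence is a multiple of \eqref{eq:rule} for
some rule $f$.
\item[(ii)] If $S\subseteq U\cup F$ for an exact set $U$, then $|S|\ge s+1$.
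\end{itemize}
\end{lemma}

\begin{proof}
The set $S$ contains a rule, since the unit vectors are independent. Looking at
the coordinate $v$ of the dependence gives the following property.
\begin{itemize}
\item[$(*)$] If $f\in S$ and $v\in f$, then $v\in S$ or $v$ lies in a second rule
of $S$.
\end{itemize}

(i) If $S$ contains only one rule, the claim is clear. If it contains several
rules that are pairwise disjoint, then $(*)$ gives $|S|\ge2(k+1)$. Otherwise, two
rules $f,f'\in S$ share a point $v$. By $(*)$, each of their $2(k-1)$ other
points gives an element of $S$. These elements, $f$ and $f'$ are the ends of
different non-backtracking walks of length at most three from $v$. Hence
$|S|\ge2k\ge k+2$.

(ii) We first show that $S$ contains a rule that is not active. Let $f'\in S$ be
active. Its head is outside $U$, so by $(*)$ it lies in a second rule of $S$.
That rule is not active, because the only point of an active rule outside $U$ is
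its head, and active rules have distinct heads.

Let $f\in S$ be a rule that is not active. By $(*)$, its head gives a second
element of $S$. Each of the $k-1$ points $v\in T_f$ is outside $U$, so it lies in
a second rule $f_v\in S$. By $(*)$, each of the $k-1$ other points of $f_v$ gives
one more element of $S$. All these elements are the ends of different
non-backtracking walks of length at most four from $f$. Hence
\[
  |S|\ge2+(k-1)+(k-1)^2=s+1 .
\]
This completes the proof. \qed
\end{proof}

We now move these vectors to dimension $m$. This is a truncation of a linear
matroid, see~\cite{lokshtanov}; for fixed $m$ it is elementary.

\begin{lemma}\label{lem:project}
One can compute in polynomial time rational points $x_a\in\Delta^m$, for
$a\in V\cup F$, such that any $m$ or fewer of them satisfy exactly the same
linear dependences as the corresponding vectors $u_a$.
\end{lemma}

\begin{proof}
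Let $n=|V|+|F|$. There are at most $Q=(n+1)^m$ nonzero subspaces $E$ spanned by
$m$ or fewer of the $u_a$. We choose linear forms $\ell_1,\dots,\ell_m$, starting
with the sum of the entries as $\ell_1$, which vanishes on none of these
subspaces.

Suppose that $\ell_1,\dots,\ell_i$ have been chosen. For each $E$, pick a nonzero
vector of $E$ on which they all vanish, if there is one. Choose $\ell_{i+1}$
nonzero on all the picked vectors. To do so, fix its coefficients one at a time
in $\{0,\dots,Q\}$; each picked vector forbids one value, at its last nonzero
coordinate. Every form lowers the dimension of the common kernel in $E$ by one,
until it is zero. So $(\ell_1,\dots,\ell_m)$ is injective on every $E$.

Let $C>|\ell_i(u_a)|$ for all $i$ and $a$, and set
\[
  x_a(i)=\frac{\ell_i(u_a)+C\ell_1(u_a)}{2mC}\ \text{ for } i\ge2,
  \qquad x_a(1)=\ell_1(u_a)-\sum_{i\ge2}x_a(i).
\]
This is an invertible linear change of coordinates. Since $\ell_1(u_a)=1$, we
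have $x_a\in\Delta^m$. \qed
\end{proof}

Let $M$ be the matrix with columns $x_a$. They are distinct by
Lemma~\ref{lem:dep}(i).

\begin{lemma}\label{lem:dict}
The dictionaries of $M$ are indexed exactly by the sets $U\cup F$ with $U$
generating. If $U$ is exact, the dictionary is in general position.
\end{lemma}

\begin{proof}
Suppose that $x_a$ is a convex combination of at most $k$ other columns. This
gives a dependence between at most $k+1\le m$ columns, with exactly one positive
coefficient. By Lemmas~\ref{lem:dep}(i) and~\ref{lem:project}, it is a positive
multiple of \eqref{eq:rule}. So $a=v_f$ for some rule $f$, and the columns used
are those of $\{f\}\cup T_f$. Conversely, $x_{v_f}$ is the average of these $k$
columns. This proves the first claim. The second follows from
Lemmas~\ref{lem:dep}(ii) and~\ref{lem:project}, since $m\le s$. \qed
\end{proof}

\subsection{A Gadget with Two States}

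\begin{lemma}\label{lem:gadget}
There is a rule system, depending only on $k$, whose incidence graph has no cycle
of length eight or less, and whose points are split into sets $A$ and $B$ of
equal size $b$, with the following properties.
\begin{itemize}
\item[(i)] Every point is the head of exactly one rule. Rules with head in $A$
have their tail in $B$, and conversely.
\item[(ii)] Every generating set has at least $b$ points, and only $A$ and $B$
have exactly $b$.
\item[(iii)] There are $3(k-1)$ points of $A$ and $k-1$ points of $B$, called
\emph{ports}, at pairwise distance at least eight in the incidence graph.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g>16k^9$. For all $k\ge2$ and $g$, there is a finite $k$-regular graph with
no cycle shorter than $g$~\cite{erdossachs}. Passing to a covering graph does not
shorten the shortest cycle, so by taking the bipartite double cover we may assume
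that the graph is bipartite. Call its two sides points and rules. A regular
bipartite graph has a perfect matching, which we use to assign the heads.

Now make two copies, $0$ and $1$, of every point and every rule. Copy $i$ of a
rule has its head in copy $i$ and its tail in copy $1-i$. This is again a
covering graph. Keep one connected component, and let $A$ and $B$ be its points
in the two copies. Then (i) holds, and every point lies in exactly $k-1$ tails.
Counting the pairs formed by a head in $A$ and a point of its tail gives
$|A|=|B|=b$.

For (ii), join each head to the points of its tail. The resulting graph on
$A\cup B$ is connected, bipartite and $2(k-1)$-regular, with $2(k-1)b$ edges. A
generating set meets every edge, so it has at least $b$ points. If it has exactly
$b$, it contains exactly one end of every edge, and by connectedness it is $A$ or
$B$.

For (iii), the component contains a cycle and has $4b$ vertices, so
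$b\ge g/4>4k^9$. A ball of radius seven has at most $k^8$ vertices. Hence the
ports can be chosen greedily. \qed
\end{proof}

In the gadget, both $A$ and $B$ are exact. By Lemma~\ref{lem:dict}, its matrix
has two different dictionaries of minimum size, both in general position. This
proves the second statement of Theorem~\ref{th:main}(b).

\subsection{The Reduction}

Given $C_1,\dots,C_t$, we build a rule system as follows.
\begin{itemize}
\item For each set $C_i$, take a copy $(A_i,B_i)$ of the gadget. Add a point
$z_i$, and a rule with head $z_i$ whose tail is the set of ports of $B_i$.
\item For each element $j\in\{1,\dots,3q\}$, add a point $y_j$.
\item Split the ports of $A_i$ into three groups of $k-1$ points, one for each
$j\in C_i$. For each $j\in C_i$, add a rule with head $y_j$ whose tail is that
group.
\end{itemize}
A cycle of the incidence graph that is not contained in a gadget passes through
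an added rule, and hence enters a gadget at a port. Each port lies in only one
added rule, so the cycle leaves the gadget at another port. Its length is
therefore more than eight, and Lemma~\ref{lem:dict} applies. We output the matrix
$M$ of this system and the integer
\[
  r=|F|+tb+q .
\]
This takes polynomial time, since $k$ and $m$ are fixed.

\begin{lemma}\label{lem:reduction}
If an exact cover exists, $M$ has a dictionary in general position with $r$
atoms. If $M$ has any dictionary with at most $r$ atoms, an exact cover exists.
\end{lemma}

\begin{proof}
Let $I$ index an exact cover, and put
\[
  U=\bigcup_{i\in I}\big(A_i\cup\{z_i\}\big)\ \cup\ \bigcup_{i\notin I}B_i .
\]
Every tail lies within one set $A_i$ or $B_i$, so it is contained in $U$ or
disjoint from $U$. A gadget point, or a point $z_i$, is the head of a single
rule, and this rule is active exactly when the point is outside $U$. Each $y_j$
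is outside $U$ and is the head of exactly one active rule. So $U$ is exact, and
$|U|=tb+q$. The first claim follows from Lemma~\ref{lem:dict}.

Conversely, let $U$ be generating with $|U|\le tb+q$, and let
$U_i=U\cap(A_i\cup B_i\cup\{z_i\})$. No added rule has its head in a gadget, so
Lemma~\ref{lem:gadget}(ii) gives $|U_i|\ge b$. Equality forces $U_i=B_i$, because
$U_i=A_i$ would leave $z_i$ without an active rule. Let
$I=\{i\mid U_i\ne B_i\}$ and $Y=\{j\mid y_j\in U\}$. Then $|I|+|Y|\le q$. If
$j\notin Y$, then $y_j$ is the head of an active rule, so $j\in C_i$ for some
$i\in I$. Hence $3q\le3|I|+|Y|$. The two inequalities give $Y=\emptyset$ and
$|I|=q$, so $I$ indexes an exact cover. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b)]
Suppose that Problem~\ref{pb:gp} has a polynomial-time algorithm. Run it on
$(M,r)$ for its time bound, and check whether the output is a dictionary with at
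most $r$ atoms. This check is polynomial for fixed $k$. By
Lemma~\ref{lem:reduction}, it succeeds exactly when an exact cover exists. Hence
Problem~\ref{pb:gp} is NP-hard. Non-uniqueness was shown after
Lemma~\ref{lem:gadget}. \qed
\end{proof}

\end{document}
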